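\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Hn}{\mathbb{H}_0}
\newcommand{\Rad}{\mathcal{R}}

\title{Testing for unobserved heterogeneous effects of a continuous treatment in small covariate cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HHX} test for unobserved heterogeneous treatment effects by removing the conditional Wald effect from the outcome and checking whether the result is independent of a binary instrument. We ask how much of this restriction is testable when the treatment may be continuous and the data consist of $J$ unrelated covariate cells, each with $k$ observations per instrument value. We assume a rank-invariant outcome that is linear in the treatment, monotone selection, bounded variables, a bounded outcome density, and a first stage bounded away from zero. No finite $k$ identifies whether effects are homogeneous. For $k\ge4$, the first $\lfloor k/2\rfloor-1$ moment restrictions are testable and the next is not, and the largest heterogeneity that is observationally equivalent to none is of exact order $1/k$. For all $J$ and $k$, the minimax detectable heterogeneity is of order $\max\{1/k,\,1/\sqrt{k\log(eJ)}\}$. The lower bounds use continuously distributed treatments. The upper bounds also cover discrete ones.
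\end{abstract}

\section{Introduction}

An instrumental variable estimate is easiest to interpret when individuals with the same covariates respond to treatment in the same way. \citet{LW} test this hypothesis under unconfoundedness. \citet{HHX}, henceforth HHX, allow a binary treatment $D$ to be endogenous. They adjust the outcome by the conditional Wald ratio $\delta(X)$ to obtain a variable $W$, and give conditions under which effects are homogeneous if and only if $W$ is independent of a binary instrument $Z$ given the covariates $X$.

Since $W$ is not observed, their tests begin by estimating $\delta(\cdot)$, from a fixed number of large cells or by smoothing. Neither is possible when $X$ indexes many small sites, offices or schools that need not resemble one another. Each $\delta(x)$ is then an incidental parameter. This paper asks what can be learned about the restriction $W\indep Z\mid X$ when $W$ cannot be recovered.

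We study the question in the model
\[
Y=V+\beta(X,V)D,\qquad D\in[0,1],
\]
where $V$ is the untreated outcome and $D$ is an endogenous dose, such as hours of training. We keep the rank invariance and monotone selection conditions of HHX. For binary $D$, linearity is no restriction. We also bound the outcome, its conditional density and the inverse of the first stage. In this model the $L^1$ distance between the two conditional distribution functions of $W$ equals a structural quantity $\rho$: the mean absolute deviation of the individual effect from $\delta(X)$, weighted by the dose response to the instrument.

We obtain three results for $J$ cells with $k$ observations per instrument value. First, even with infinitely many cells, the restriction is only partly testable. For $k\ge4$, a difference in any of the first $\lfloor k/2\rfloor-1$ moments of $W$ always shows in the data. A smooth, compactly supported difference that preserves these moments can be concealed completely if it is small enough. Second, the largest $\rho$ that can be concealed is of exact order $1/k$. Third, the smallest average $\rho$ that can be detected uniformly is of order
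\begin{equation}\label{rate}
r_{J,k}=\max\Big\{\frac1k,\ \frac1{\sqrt{k\log(eJ)}}\Big\}.
\end{equation}
Additional cells therefore help only logarithmically, and they stop improving the order once $J$ reaches $e^k$. The impossibility results use a continuously distributed dose, and we make no such claim for a treatment known to be binary.

In related work, \citet{DFM} test for constant effects within subgroups by maximizing a randomization $p$-value over the subgroup effects. \citet{BF} test separability using nonparametric IV residuals. \citet{CD} allow few units per site but study variation of average effects across sites, whereas our null concerns variation within them. \citet{ZBHK} give minimax rates for estimating an average effect with many cells. \citet{CDKS} test conditional independence between observed variables with many cells, and there four observations per cell suffice. We are not aware of an earlier identification bound or minimax rate for the present problem.

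Our proofs combine ideas from elsewhere. Functions whose projections vanish in finitely many directions are the ``ghosts'' of tomography, and ours is built from the Chebyshev ridge functions of \citet{LS}; see also \citet{Logan}. Moment-matching priors follow \citet{LNS} and \citet{CL}. \citet{CDKS} take finite differences along a line of distributions that meets the null more than once. Passing from moments to an $L^1$ distance by polynomial approximation is as in \citet{KV}. The expression \eqref{rate} arises in a different problem, that of estimating the distribution of many binomial parameters \citep{TKV,VKVK}. What is new here is that an endogenous dose lets a ghost be embedded in a valid selection model, so that testing homogeneity is as hard as resolving the fine structure of the distribution of $\delta(X)$.

Section~\ref{s:model} presents the model and the identification results. Section~\ref{s:test} constructs a test and shows that its rate is optimal. The Appendix contains the proofs.

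\section{Model and Testable Restrictions}\label{s:model}

Let $X$ label the cells, let $Z\in\{0,1\}$ take both values in each cell, and let
\begin{equation}\label{model}
Y=V+\beta(X,V)D,\qquad D=D(Z),
\end{equation}
where $D(0),D(1)\in[0,1]$ are potential doses that may depend on $V$. The null hypothesis is
\[
\Hn:\ \beta(x,V)\text{ is almost surely constant given }X=x,\text{ for every }x.
\]
Write $\mu(x,z)=\E(Y|X=x,Z=z)$ and $p(x,z)=\E(D|X=x,Z=z)$.

\begin{assumption}[Exogenous instrument and monotone selection]\label{a1}
$Z\indep(V,D(0),D(1))\mid X$, and $D(0)\le D(1)$.
\end{assumption}

\begin{assumption}[Rank invariance]\label{a2}
For every $x$ and every $d\in[0,1]$, the map $v\mapsto v+\beta(x,v)d$ is strictly increasing.
\end{assumption}

\begin{assumption}[Bounds]\label{a3}
For a known constant $M\ge33$: $|V+\beta(X,V)d|\le M$ for all $d\in[0,1]$; $p(x,1)-p(x,0)\ge1/M$ for all $x$; and $Y$ has a density bounded by $M$ given $(D,X,Z)$.
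\end{assumption}

\noindent Assumptions~\ref{a1} and~\ref{a2} are the dose versions of the instrument, selection and single-index conditions of HHX. Under them, \eqref{model} is a linear instance of the model of \citet{CH}. The requirement $M\ge33$ only ensures that our examples belong to the model. We maintain Assumptions~\ref{a1}--\ref{a3} throughout.

Define
\[
\delta(x)=\frac{\mu(x,1)-\mu(x,0)}{p(x,1)-p(x,0)},\qquad W=Y-\delta(X)D.
\]
This $W$ differs from that of HHX by a function of $X$. The ratio $\delta(x)$ is the average of $\beta(x,V)$ with weights $D(1)-D(0)$, so $|\delta(x)|\le2M$. We measure unobserved heterogeneity by
\[
\rho(x)=\E\big[\,|\beta(x,V)-\delta(x)|\,\{D(1)-D(0)\}\ \big|\ X=x\big].
\]

\begin{theorem}\label{t:identity}
Suppose \eqref{model} and Assumptions~\ref{a1}--\ref{a3} hold. Then
\[
\rho(x)=\int\big|F_{W|XZ}(w|x,1)-F_{W|XZ}(w|x,0)\big|\,dw .
\]
In particular, $\Hn$ implies $W\indep Z\mid X$. The converse holds if $\P(D(1)>D(0)|X=x,V)>0$ almost surely for every $x$.
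\end{theorem}

\noindent Thus the characterization of HHX carries over to doses, and a binary instrument reveals $\rho(x)$ when the cell is large.

We now turn to small cells. A \emph{cell model} consists of a function $\beta(x,\cdot)$ and a law of $(V,D(0),D(1))$ satisfying the assumptions. The data from a cell are $k$ independent draws of $(Y,D)$ given $Z=0$ and, independently, $k$ draws given $Z=1$. We arrange them in i.i.d.\ pairs $(Y_{i0},D_{i0},Y_{i1},D_{i1})$, $i\le k$.

A \emph{population} is a probability distribution over cell models. It is \emph{homogeneous} if $\Hn$ holds in almost every cell. It is \emph{$k$-concealed} if the data from a randomly drawn cell have the same law as under some homogeneous population. No number of independently drawn cells can then tell the two populations apart.

\begin{theorem}\label{t:moments}
Suppose \eqref{model} and Assumptions~\ref{a1}--\ref{a3} hold. Let $k\ge4$ and $m=\lfloor k/2\rfloor$.
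\begin{enumerate}
\item[(i)] In a $k$-concealed population, almost every cell satisfies
\[
\E(W^j|X=x,Z=0)=\E(W^j|X=x,Z=1),\qquad j=1,\dots,m-1 .
\]
\item[(ii)] Let $\zeta$ be an infinitely differentiable function supported in $[-1,1]$ with $\int w^j\zeta(w)\,dw=0$ for $j=0,\dots,m-1$. For every sufficiently small $\kappa>0$, there is a $k$-concealed population in which a positive fraction of cells satisfy
\[
f_{W|XZ}(\cdot|x,1)-f_{W|XZ}(\cdot|x,0)=\kappa\zeta .
\]
\end{enumerate}
\end{theorem}

\noindent In part (ii) we may take $\int w^m\zeta\ne0$, so the number of moments in part (i) is sharp. Each further moment costs two more observations per instrument value. The next result measures how much heterogeneity can escape.

\begin{theorem}\label{t:floor}
Under the conditions of Theorem~\ref{t:moments}:
\begin{enumerate}
\item[(i)] in every $k$-concealed population, $\rho(x)\le3\pi M/m$ in almost every cell;
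\item[(ii)] there is a $k$-concealed population with $\rho(x)\ge c_0/k$ in at least half of the cells, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\noindent The first stage and the density in part (ii) obey bounds that do not depend on $k$, so this is not a weak instrument effect. Part (ii) also holds if each cell has $k$ units whose instruments are independent tosses of a fair coin, since such data can be generated from ours.

\subsection{Discussion: how heterogeneity is concealed}

Consider the difference between the two densities of $(Y,D)$ in a cell. Independence of $Y-bD$ and $Z$ says that this difference integrates to zero along every line of slope $b$. For a compactly supported $G\ge0$, the function
\[
-\partial_dG-\theta\,\partial_yG
\]
has this property at $b=\theta$. It describes individuals who move to higher doses with the common effect $\theta$, and it is affine in $\theta$.

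Now add a ghost $\Gamma$ whose line integrals vanish for finitely many slopes $\theta_1,\theta_2,\dots$. The null still holds when $\theta$ is one of these slopes, but it fails at slopes from which $\Gamma$ is visible. Testing $\Hn$ then requires deciding whether the distribution of $\theta$ across cells is supported on the invisible slopes. In our construction the likelihood of a cell is a polynomial of degree $k$ in $\theta$, so only $k$ moments of that distribution are observed. Lemma~\ref{l:realize} shows that such differences are generated by models satisfying all of our assumptions.

The obstruction comes entirely from not knowing $\delta(\cdot)$. If it were known, two pairs would give a bounded unbiased estimator of $\int\{F_{W|XZ}(w|x,1)-F_{W|XZ}(w|x,0)\}^2dw$. Averaging over cells would then detect any fixed amount of heterogeneity.

\section{Rate-optimal test for unobserved treatment effect heterogeneity}\label{s:test}

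We now observe $J$ independent cells with arbitrary fixed cell models. Let $\bar\rho=J^{-1}\sum_x\rho(x)$ and $L=\log(eJ)$, and fix $\alpha\in(0,1/4)$.

\subsection{The test}

For a candidate effect $b\in\mathcal B=[-3M,3M]$ and a pair $i$ in cell $x$, let
\begin{align*}
\Delta_i(w,b)&=\one(Y_{i1}-bD_{i1}\le w)-\one(Y_{i0}-bD_{i0}\le w),\\
\xi_i(b)&=\{Y_{i1}-Y_{i0}-b(D_{i1}-D_{i0})\}/(5M).
\end{align*}
Then $|\xi_i(b)|\le1$, and its mean is proportional to $\delta(x)-b$. Our first statistic is of Kolmogorov--Smirnov type and detects single cells with large heterogeneity:
\[
\hat{\mathcal T}_1=\max_x\ \inf_{b\in\mathcal B}\ \sup_w\Big|\frac1k\sum_{i=1}^k\Delta_i(w,b)\Big| .
\]

Our second statistic pools the cells. A cell locates $\delta(x)$ only to within $k^{-1/2}$, which is too coarse for \eqref{rate}. We therefore integrate over $b$ against a signed random weight whose expectation concentrates within $r_{J,k}$ of $\delta(x)$.

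For $k\ge7$, take seven disjoint groups $\mathcal G_1,\dots,\mathcal G_7$ of $s=\lfloor k/7\rfloor$ pairs in each cell, and denote group averages by $\bar\xi_g$ and $\bar\Delta_g$. Let
\[
a=\tfrac14\min\{1,\sqrt{L/s}\},\qquad h=\frac1{(s+1)a}.
\]
With $\mathrm i=\sqrt{-1}$, define the real random functions
\begin{gather*}
\hat K_g(b)=\frac1{2a}\int_{-a}^a\prod_{i\in\mathcal G_g}\{1+\mathrm i\tau\xi_i(b)\}\,d\tau\quad(g\le4),\qquad
\hat I(b)=\one\big(|\bar\xi_5(b)|\le3/\sqrt s\big),\\
\hat\Psi(b)=\int\bar\Delta_6(w,b)\,\bar\Delta_7(w,b)\,dw .
\end{gather*}
The pooled statistic is
\[
\hat{\mathcal T}_2=\frac1J\sum_xS_x,\qquad
S_x=\frac1h\int_{\mathcal B}\hat I(b)\,\hat\Psi(b)\prod_{g=1}^4\hat K_g(b)\,db .
\]
We reject $\Hn$ if $\hat{\mathcal T}_1>C_1\sqrt{L/k}$ or $\hat{\mathcal T}_2>C_2r_{J,k}^2$. For $k<7$ we never reject.

\begin{theorem}\label{t:upper}
Suppose \eqref{model} and Assumptions~\ref{a1}--\ref{a3} hold. There are constants $C_1,C_2,C^*$, depending only on $(M,\alpha)$, such that for all $J,k\ge1$ the test rejects with probability at most $\alpha$ under $\Hn$, and with probability at least $1-\alpha$ whenever $\bar\rho\ge C^*r_{J,k}$.
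\end{theorem}

\noindent The test is designed to establish the rate. We have not optimized its constants or studied it by simulation.

\subsection{Optimality}

\begin{theorem}\label{t:lower}
There is a constant $c^*>0$, depending only on $\alpha$, with the following property. Let $J,k\ge1$, and consider any test whose rejection probability is at most $\alpha$ in all models satisfying \eqref{model}, Assumptions~\ref{a1}--\ref{a3} and $\Hn$. Then its power is at most $3\alpha$ in some model satisfying \eqref{model}, Assumptions~\ref{a1}--\ref{a3} and $\bar\rho\ge c^*r_{J,k}$.
\end{theorem}

\noindent By Theorems~\ref{t:upper} and~\ref{t:lower}, $r_{J,k}$ is the minimax separation rate. It equals the usual $k^{-1/2}$ for a fixed number of cells. Along any sequence $(J,k)$, uniformly consistent tests against $\bar\rho\ge\varepsilon$ exist for every $\varepsilon>0$ if and only if $k\to\infty$, whatever the total sample size.

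\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proofs of Theorems}

We suppress $x$ when working within a cell. The lower bounds use the notation and lemmas of Appendix~\ref{s:tech}.

\subsection{Proof of Theorem \ref{t:identity}}

\begin{proof}
Let $\ell_v(d)=v+\{\beta(v)-\delta\}d$ and $W(z)=\ell_V(D(z))$. By Assumption~\ref{a1},
\[
F_{W|Z}(w|0)-F_{W|Z}(w|1)=\P\{W(0)\le w<W(1)\}-\P\{W(1)\le w<W(0)\}.
\]
Suppose the first event occurs with $V=v$. Since $D(0)\le D(1)$, the line $\ell_v$ is increasing, and so $\ell_v(0)\le w<\ell_v(1)$. If the second occurs with $V=v'$, then likewise $\ell_{v'}(1)\le w<\ell_{v'}(0)$. Together these give $v<v'$ and $\ell_v(1)>\ell_{v'}(1)$, contrary to Assumption~\ref{a2}.

Hence for each $w$ one of the two probabilities is zero, and their absolute difference equals their sum. Integrating over $w$ gives $\E|W(1)-W(0)|=\rho$. The remaining claims follow from the definition of $\rho$.
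\end{proof}

\subsection{Proof of Theorem \ref{t:moments}}

\begin{proof}
(i) Write $\langle\varphi\rangle=\E(\varphi|Z=1)-\E(\varphi|Z=0)$. For a bounded function $\varphi$ of $(Y,D)$, one pair gives a bounded unbiased estimator of $\langle\varphi\rangle$. Now
\[
N_j:=\langle D\rangle^j\langle W^j\rangle=\sum_{l=0}^j\binom jl\langle D\rangle^{j-l}(-\langle Y\rangle)^l\langle Y^{j-l}D^l\rangle
\]
is a sum of products of $j+1$ such quantities. If $j\le m-1$, then $2j+2\le k$, so $N_j^2$ has a bounded unbiased estimator from one cell. The population mean of $N_j^2$ is therefore determined by the law of the data.

This mean is zero in a homogeneous population by Theorem~\ref{t:identity}. Hence $N_j=0$ in almost every cell of a $k$-concealed population. Since $\langle D\rangle>0$, the claim follows.

(ii) The moment conditions give $\zeta=\phi^{(m)}$ for a smooth $\phi$ supported in $[-1,1]$. Let $\chi$ be a smooth probability density supported in $[-2,2]$, and put
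\[
\Gamma^l(y,t)=(-1)^l\phi^{(m-l)}(y)\chi^{(l)}(t),\qquad l=0,\dots,m.
\]
Since $m\ge2$, each $\Gamma^l$ is orthogonal to $1$, $y$ and $t$. Integration by parts gives $\Rad_\theta\Gamma^l=\theta^l\zeta_\theta$, where $\zeta_\theta(w)=\int\zeta(w+\theta t)\chi(t)\,dt$.

Let $\vartheta_i=i/(12m+12)\in[0,1/6]$ for $i=0,\dots,2m+2$. Define
\[
q(\theta)=\prod_{i\text{ odd}}(1-\theta/\vartheta_i)=\sum_{l=0}^{m+1}q_l\theta^l,\qquad
\Gamma_\theta=192\kappa\Big(\sum_{l=0}^mq_l\Gamma^l+q_{m+1}\theta\,\Gamma^m\Big).
\]
For small $\kappa$, $\Gamma_\theta$ is admissible for all $\theta\in[0,1/6]$, and $\Rad_\theta\Gamma_\theta=192\kappa\,q(\theta)\zeta_\theta$. By Lemma~\ref{l:realize}, the model $P(\theta,\Gamma_\theta)$ satisfies $\Hn$ at the odd nodes. At $\vartheta_0=0$ its densities of $W$ differ by $\kappa\zeta$.

In these models $f_0$ does not depend on $\theta$ and $f_1$ is affine in $\theta$. The density of the cell data is thus a polynomial in $\theta$ of degree at most $k\le2m+1$, and its finite difference of order $2m+2$ vanishes. Give node $i$ the weight $\binom{2m+2}{i}2^{-2m-1}$. The odd nodes and the even nodes then form two populations with the same law of the data. The first is homogeneous, and the second puts positive mass on $\vartheta_0$.
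\end{proof}

\subsection{Proof of Theorem \ref{t:floor}}

\begin{proof}
(i) We have $|W|\le3M$. By Theorem~\ref{t:identity} and integration by parts, $\rho=\langle\varphi(W)\rangle$, where $\varphi'$ is the sign of $F_{W|Z}(\cdot|0)-F_{W|Z}(\cdot|1)$. Jackson's theorem \citep[Chapter 4]{Cheney} states that a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $\pi\lambda/(2m)$ of a polynomial of degree at most $m-1$. So $\varphi$ is within $3\pi M/(2m)$ of such a polynomial $q$ on $[-3M,3M]$. Theorem~\ref{t:moments}(i) gives $\langle q(W)\rangle=0$, and hence $\rho\le3\pi M/m$.

(ii) Take $N=k$ and $n=48k$. Let $\Gamma_n$ be as in Lemma~\ref{l:ghost}, and let $\Pi_0,\Pi_1$ be as in Lemma~\ref{l:priors}. Consider the populations $P(\theta,\Gamma_n)$ with $\theta\sim\Pi_0$ and with $\theta\sim\Pi_1$. The density of the cell data has degree at most $k$ in $\theta$, so the two laws of the data coincide. The first population is homogeneous. In the second, at least half of the cells have $\theta=0$, and there $\rho\ge\pi/(3840n)$.
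\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

\begin{proof}
Write $r=r_{J,k}$, and let $c,C$ denote positive constants depending only on $(M,\alpha)$. Since $\rho\le4M$, the case $k<7$ is settled by taking $C^*$ large. Let $k\ge7$. Then $k/13\le s\le k$, $cr\le h\le Cr$ and $h\le4/\sqrt s$.

\emph{Step 1: population quantities.} Let
\[
\Delta(w,b)=\E\Delta_i(w,b),\qquad\Psi(b)=\int\Delta(w,b)^2dw,\qquad\sigma^2=\Psi(\delta),\qquad u=u(b)=\E\xi_i(b).
\]
The functions $\Delta_i(\cdot,b)$ vanish outside $[-4M,4M]$. By Theorem~\ref{t:identity}, $\sigma=0$ under $\Hn$, and $\rho^2\le8M\sigma^2$ in general. The bound on the first stage gives
\begin{equation}\label{e:u}
c|b-\delta|\le|u|\le|b-\delta|,\qquad\Big|\int\Delta(w,b)\,dw\Big|=5M|u| .
\end{equation}
The density bound gives $|\Delta(w,b)-\Delta(w,\delta)|\le2M|b-\delta|$. Therefore
\begin{equation}\label{e:psi}
\sigma^2/2-C(b-\delta)^2\le\Psi(b)\le2\sigma^2+C(b-\delta)^2 .
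\end{equation}
By \eqref{e:u}, $|b-\delta|\le C\sup_w|\Delta(w,b)|$. With \eqref{e:psi}, this yields $\inf_b\sup_w|\Delta(w,b)|\ge c\sigma$.

\emph{Step 2: the first statistic.} Half-planes form a Vapnik--Chervonenkis class. Hence $\sup_{w,b}|k^{-1}\sum_i\Delta_i-\Delta|$ has expectation at most $C/\sqrt k$ \citep[Theorems 2.6.7 and 2.14.1]{VW}. By the bounded differences inequality, it exceeds its expectation by $\varepsilon$ with probability at most $e^{-k\varepsilon^2/2}$. We can thus choose $C_1$ so that, with probability at least $1-\alpha/2$, this supremum is at most $C_1\sqrt{L/k}$ in every cell.

On that event $\hat{\mathcal T}_1$ does not reject under $\Hn$. By Step 1, it does reject if $\max_x\sigma_x^2>C_3L/k$, for a suitable $C_3$. It remains to analyze $\hat{\mathcal T}_2$ when
\begin{equation}\label{e:small}
\max_x\sigma_x^2\le C_3L/k ,
\end{equation}
a case that includes $\Hn$.

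\emph{Step 3: the expected weight.} By independence within a group, $\E\hat K_g(b)=K(u)$, where
\[
K(u)=\frac1{2a}\int_{-a}^a(1+\mathrm i\tau u)^s\,d\tau
=(1+a^2u^2)^{(s+1)/2}\,\frac{\sin\{(s+1)\arctan(au)\}}{u/h}
\]
and $K(0)=1$. Since $2(s+1)a^2\le s/4$, we have
\[
K(u)^4\le e^{su^2/4}\min\{1,(h/u)^4\}.
\]
Also $K(u)\ge1/2$ for $|u|\le h$, because $\arctan y\ge\pi y/4$ and $\sin y\ge2y/\pi$ on $[0,1]$.

Hoeffding's inequality gives
\begin{equation}\label{e:I}
\E\hat I(b)\le\exp\{-(\sqrt s|u|-3)_+^2/2\}\le Ce^{-su^2/4},
\end{equation}
and Chebyshev's inequality gives $\E\hat I(b)\ge3/4$ for $|u|\le1/\sqrt s$. Let $\omega(b)=K(u)^4\,\E\hat I(b)\ge0$. By \eqref{e:u},
\[
\omega(b)\le C\min\{1,h^4/(b-\delta)^4\},\qquad\omega(b)\ge3/64\ \text{ if }|b-\delta|\le h/4 .
\]
The last interval lies in $\mathcal B$. Hence $h^{-1}\int_{\mathcal B}\omega\ge c$ and $h^{-1}\int_{\mathcal B}\omega(b)(b-\delta)^2db\le Ch^2$.

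The seven groups are independent and $\E\hat\Psi=\Psi$, so $\E S_x=h^{-1}\int_{\mathcal B}\omega\Psi$. By \eqref{e:psi} and Jensen's inequality,
\begin{equation}\label{e:mean}
\E\hat{\mathcal T}_2\le Cr^2\ \text{ under }\Hn,\qquad
\E\hat{\mathcal T}_2\ge c\bar\rho^{\,2}-Cr^2\ \text{ in general.}
\end{equation}

\emph{Step 4: the variance.} We have $|\hat K_g|\le e^{sa^2/2}\le e^{L/32}$. By the Cauchy--Schwarz inequality and the independence of groups 6 and 7,
\[
\{\E\hat\Psi(b)^2\}^{1/2}\le\E\int\bar\Delta_6(w,b)^2dw\le\Psi(b)+8M/s .
\]
Minkowski's inequality and \eqref{e:u}--\eqref{e:I} now give
\[
(\E S_x^2)^{1/2}\le\frac{Ce^{L/8}}h\int_{\mathcal B}e^{-su^2/8}\Big(\frac Lk+u^2\Big)db
\le\frac{Ce^{L/8}L}{hk^{3/2}}\le Ce^{L/8}L^{5/2}r^2,
\]
where the last step uses $k^{-1/2}\le r\sqrt L$. Since the cells are independent and $J=e^{L-1}$,
\[
\operatorname{Var}(\hat{\mathcal T}_2)\le Ce^{-3L/4}L^5r^4\le Cr^4 .
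\]
So $|\hat{\mathcal T}_2-\E\hat{\mathcal T}_2|\le Cr^2$ with probability at least $1-\alpha/2$. In view of \eqref{e:mean} and Step 2, choosing first $C_2$ and then $C^*$ large enough proves both claims.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
Let $N=\min\{k,\lceil\log_4(2J/\alpha)\rceil\}$ and $n=\lceil48\sqrt{kN}\,\rceil\ge48N$. Give each cell the model $P(\theta,\Gamma_n)$, with $\theta$ drawn independently across cells from $\Pi_0$ or from $\Pi_1$ of Lemma~\ref{l:priors}. Under $\Pi_0$, every cell satisfies $\Hn$ by Lemma~\ref{l:ghost}. Under either prior, $\theta^2\le64N^2/n^2\le N/(36k)$.

Only the observations with $Z=1$ depend on $\theta$. Their density is $f^*(1+\theta\varphi)$, where $f^*$ is the density $f_1$ at $\theta=0$ and $\varphi=-A'B/(192f^*)$. Here $|\varphi|\le1$ and $\int\varphi f^*=0$.

Let $g_0,g_1$ be the two mixture densities of these $k$ observations. Expand $\prod_i(1+\theta\varphi_i)$ over subsets of the observations. Products over distinct subsets are orthogonal under $f^{*\otimes k}$, so
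\begin{align*}
\int\frac{(g_1-g_0)^2}{f^{*\otimes k}}
&=\sum_{l=2N+2}^k\binom kl\Big(\int\varphi^2f^*\Big)^l\Big(\int\theta^l\,d(\Pi_1-\Pi_0)\Big)^2\\
&\le4\sum_{l\ge2N+2}\Big(\frac{eN}{36l}\Big)^l\le4\sum_{l\ge2N+2}4^{-l}\le16^{-N},
\end{align*}
where we used $\binom kl\le(ek/l)^l$. The total variation distance for one cell is therefore at most $4^{-N}$, and it is zero if $N=k$. For all $J$ cells it is at most $\alpha/2$. So the average rejection probability under $\Pi_1$ is at most $3\alpha/2$.

Since $\Pi_1(\{0\})\ge1/2$, the event that at least half of the cells have $\theta=0$ has probability at least $1/2$. Some model in this event thus has rejection probability at most $3\alpha$. By Lemma~\ref{l:ghost}, it has $\bar\rho\ge\pi/(7680n)$. Finally, $n\le49\sqrt{kN}$, and $N\le C\min\{k,L\}$ with $C$ depending only on $\alpha$. Hence $\bar\rho\ge c^*r_{J,k}$.
\end{proof}

\section{Technical Lemmas}\label{s:tech}

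It is convenient to use the rescaled dose $T=6D-3\in[-3,3]$. Let $Q=[-1,1]\times[-2,2]$. Call a measurable function $\Gamma(y,t)$ \emph{admissible} if it vanishes outside $Q$, satisfies $|\Gamma|\le1/10$, and is orthogonal to $1$, $y$ and $t$. Write
\[
\Rad_\theta\Gamma(w)=\int\Gamma(w+\theta t,t)\,dt .
\]
Let $A(y)=\min\{1,(4-|y|)_+\}$ and $B(t)=\min\{1,(3-|t|)_+\}$, so that $\int A=7$ and $\int B=5$. Given $\theta$ and $\Gamma$, define
\[
\Lambda=-A(y)B'(t)-\theta A'(y)B(t)+\Gamma(y,t),\qquad
f_0=\frac{\one(|y|\le4,\,|t|\le3)}{48},\qquad f_1=f_0+\frac\Lambda{192}.
\]

\begin{lemma}\label{l:realize}
Let $|\theta|\le1/6$ and let $\Gamma$ be admissible. There is a cell model $P(\theta,\Gamma)$ satisfying Assumptions~\ref{a1}--\ref{a3} in which $(Y,T)$ has density $f_z$ given $Z=z$. It satisfies $\Hn$ if $\Rad_\theta\Gamma=0$. If $\theta=0$, then $W=Y$ and $f_{W|Z}(\cdot|1)-f_{W|Z}(\cdot|0)=\Rad_0\Gamma/192$.
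\end{lemma}

\begin{proof}
We have $|\Lambda|\le2$ and $\iint\Lambda=0$. So $f_1$ is a density between $f_0/2$ and $3f_0/2$, and the conditional densities of $Y$ are at most $3/8$. Moreover $\iint t\Lambda=35$ and $\iint y\Lambda=35\theta$. The first stage for $D$ is therefore $35/1152\ge1/33$, and $\delta=0$ if $\theta=0$. By the chain rule,
\begin{equation}\label{e:flux}
\int_{-3}^t(\Lambda-\Gamma)(w+\theta\tau,\tau)\,d\tau=-A(w+\theta t)B(t),
\end{equation}
which vanishes at $t=3$. This gives the last claim of the lemma. It remains to construct the structural model.

\emph{Step 1: the outcome lines.} Let
\[
H(w,b)=\iint\Gamma(y,t)\,\one\{y\le w+(\theta+b)t\}\,dy\,dt .
\]
Then $|H|\le4/5$, and $H$ is $(2/5)$-Lipschitz in each argument. By the contraction principle, the equation $b=-H(w,b)/5$ has a unique solution $b(w)$. It satisfies $|b(w)|\le4/25<1/6$ and is $(2/23)$-Lipschitz. Put
\[
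\ell(w,t)=w+\{\theta+b(w)\}t .
\]
For $|t|\le3$, the map $\ell(\cdot,t)$ is an increasing Lipschitz bijection of $\mathbb R$, with $\partial_w\ell\in[2/3,4/3]$ almost everywhere.

We claim that $\Lambda$ has mass zero below each line $\ell(w,\cdot)$. If $|w|\ge2$, the line misses $Q$. Then $H(w,b(w))=0$ and $b(w)=0$, so the claim follows from \eqref{e:flux}.

If $|w|<2$, both this line and the line $w+\theta t$ stay in the band $|y|\le3$, where $\Lambda-\Gamma=-B'(t)$. By \eqref{e:flux}, $\Lambda-\Gamma$ has mass zero below $w+\theta t$. Its mass below $\ell(w,\cdot)$ is thus $-b(w)\int tB'(t)\,dt=5b(w)$. This cancels the mass $H(w,b(w))$ of $\Gamma$, which proves the claim.

Define $U$ by $Y=\ell(U,T)$. The claim says that $U$ has the same law under $f_0$ and $f_1$.

\emph{Step 2: monotone selection.} The two densities of $(U,T)$ differ by $\lambda/192$, where
\[
\lambda(w,t)=\Lambda(\ell(w,t),t)\,\partial_w\ell(w,t).
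\]
By Step 1, $\int_{-3}^3\lambda(w,\tau)\,d\tau=0$ for almost every $w$. We show that for almost every $w$,
\begin{equation}\label{e:dom}
\int_{-3}^t\lambda(w,\tau)\,d\tau\le0\qquad\text{for all }t\in[-3,3].
\end{equation}
For $|w|>2$ this follows from \eqref{e:flux}. For $|w|<2$ we have $\lambda\le-2/3$ on $(-3,-2)$ and $|\lambda|\le2/15$ on $(-2,2)$. Since $8/15<2/3$, this gives \eqref{e:dom} for $t\le2$. On $(2,3)$ we have $\lambda\ge0$, and the full integral is zero, which gives \eqref{e:dom} for $t>2$.

By \eqref{e:dom}, the law of $T$ given $U$ under $f_1$ stochastically dominates that under $f_0$. Draw $U$ from its common law and, independently, a uniform variable $\eta$. Let $T(z)$ be the $\eta$-quantile of $T$ given $U$ under $f_z$. Then $T(0)\le T(1)$. Take $Z$ independent of $(U,\eta)$, and set
\[
D(z)=\{T(z)+3\}/6,\qquad V=\ell(U,-3),\qquad\beta(V)=6\{\theta+b(U)\}.
\]
The outcome at dose $d$ is $\ell(U,6d-3)$. It is strictly increasing in $V$ and is bounded in absolute value by $4+2=6$. So Assumptions~\ref{a1}--\ref{a3} hold, and the model generates $f_0$ and $f_1$.

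Finally, if $\Rad_\theta\Gamma=0$, then $H(\cdot,0)=0$. Hence $b\equiv0$ and $\Hn$ holds.
\end{proof}

\begin{lemma}\label{l:ghost}
Let $n\ge3$ be an integer, and let $\theta_j=\tan(j\pi/n)$ for integers $1\le j<n/2$. There is an admissible $\Gamma_n$ such that $\Rad_{\pm\theta_j}\Gamma_n=0$ for all these $j$, and such that $\rho\ge\pi/(3840n)$ in the model $P(0,\Gamma_n)$.
\end{lemma}

\begin{proof}
Let $\mathsf U$ be the Chebyshev polynomial with $\mathsf U(\cos\phi)=\sin(n\phi)/\sin\phi$. Define
\[
\Gamma^\circ(y,t)=\mathsf U(y)\,\one(y^2+t^2\le1),\qquad
\Gamma_n(y,t)=\frac1{20}\int_{-1}^1\Gamma^\circ(y,t-\tau)\,d\tau .
\]
Then $\Gamma_n$ is supported in $Q$, is even in $t$, and satisfies $|\Gamma_n|\le|\mathsf U(y)|\sqrt{1-y^2}/10\le1/10$. Also $\Rad_0\Gamma_n(\cos\phi)=\sin(n\phi)/5$ for $\phi\in[0,\pi]$. As a function of $w=\cos\phi$, this is orthogonal to $1$ and $w$ because $n\ge3$. So $\Gamma_n$ is admissible.

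Let $\theta=\tan\psi$ with $0<\psi<\pi/2$. The line $y=w+\theta t$ meets the unit disk when $w\cos\psi=\cos\gamma$ for some $\gamma\in[0,\pi]$. The endpoints of the chord then have heights $\cos(\gamma\pm\psi)$. A primitive of $\mathsf U$ takes the value $\cos(n\phi)/n$ at $\cos\phi$, so
\[
\Rad_\theta\Gamma^\circ(w)=\frac1\theta\int_{\cos(\gamma+\psi)}^{\cos(\gamma-\psi)}\mathsf U(y)\,dy=\frac{2\sin(n\gamma)\sin(n\psi)}{n\theta}.
\]
This vanishes for $\psi=j\pi/n$. Averaging translates of $\Gamma^\circ$ preserves this property, and negative slopes follow by symmetry in $t$.

By Theorem~\ref{t:identity} and Lemma~\ref{l:realize}, the model $P(0,\Gamma_n)$ has
\[
\rho=\frac1{192}\int_{-1}^1\Big|\int_w^1\Rad_0\Gamma_n\Big|\,dw
=\frac1{1920}\int_0^\pi\Big|\frac{\sin(n-1)\phi}{n-1}-\frac{\sin(n+1)\phi}{n+1}\Big|\sin\phi\,d\phi .
\]
We have $\sin\phi\ge|\sin\phi\cos n\phi|=\frac12|\sin(n-1)\phi-\sin(n+1)\phi|$. By orthogonality, the last integral is therefore at least $\frac\pi4\big(\frac1{n-1}+\frac1{n+1}\big)\ge\frac\pi{2n}$.
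\end{proof}

\begin{lemma}\label{l:priors}
Let $N\ge1$ and $n\ge48N$ be integers. There are probability measures $\Pi_0$ and $\Pi_1$ on
\[
\{0,\pm\theta_1,\dots,\pm\theta_{2N}\}\subset[-8N/n,\,8N/n]\subset[-1/6,1/6]
\]
that have the same moments up to order $2N+1$ and satisfy $\Pi_0(\{0\})=0$ and $\Pi_1(\{0\})\ge1/2$.
\end{lemma}

\begin{proof}
The inclusions hold because $\tan y\le4y/\pi$ on $[0,\pi/4]$. Let $\mathcal N=\{1\}\cup\{2,4,\dots,2N\}$ and
\[
c_j=\prod_{i\in\mathcal N\setminus\{j\}}\frac{\theta_i^2}{\theta_i^2-\theta_j^2},\qquad j\in\mathcal N .
\]
Lagrange interpolation in the variable $\theta^2$ shows that every polynomial $q$ of degree at most $2N+1$ satisfies
\begin{equation}\label{e:interp}
q(0)-\sum_{j\in\mathcal N}c_j\,\frac{q(\theta_j)+q(-\theta_j)}2=0 .
\end{equation}

We bound $c_{2l}$ for $1\le l\le N$. Convexity of the tangent gives $\theta_{2l}\ge2l\theta_1$, so the factor with $i=1$ is at most $1/(4l^2-1)$ in absolute value. For the other factors, let $\gamma=2\pi/n$ and $s_j=\prod_{i=1}^j\sin(i\gamma)$, with $s_0=1$. Using
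\[
\tan^2y-\tan^2y'=\frac{\sin(y-y')\sin(y+y')}{\cos^2y\,\cos^2y'},
\]
the absolute value of their product is
\[
\prod_{\substack{1\le i\le N\\ i\ne l}}\frac{\cos^2(l\gamma)\sin^2(i\gamma)}{|\sin((i-l)\gamma)|\,\sin((i+l)\gamma)}
=2\cos^{2N-1}(l\gamma)\,\frac{s_N^2}{s_{N-l}\,s_{N+l}}\le2 .
\]
The inequality holds because the sine is increasing on $[0,2N\gamma]$. Hence $\sum_l|c_{2l}|\le\sum_{l\ge1}2/(4l^2-1)=1$. Taking $q=1$ in \eqref{e:interp} gives $|c_1|\le2$.

The left side of \eqref{e:interp} is thus the integral of $q$ against a signed measure with total mass zero, total variation at most $4$, and an atom of size $1$ at the origin. Its positive and negative parts have a common mass in $[1,2]$. Normalizing them gives $\Pi_1$ and $\Pi_0$, respectively.
\end{proof}

\end{document}
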